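# A Short Proof of Marshall's Theorem on Boundary Hessian Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a finitely generated preordering in the coordinate ring of an irreducible algebraic set over a real closed field, and let $K$ be the set it defines. Marshall proved that $f\in M+(f^2)$ whenever $f$ satisfies the boundary hessian conditions at each of its zeros in $K$. We deduce this from the classical Positivstellensatz and one identity, obtained by completing squares in second order Taylor expansions. Combined with Putinar's theorem, the same identity gives Marshall's companion result for archimedean quadratic modules over $\mathbb R$.

Let $R$ be a real closed field, $V\subseteq R^n$ an irreducible algebraic set of dimension $d$, and $A=R[V]$ its coordinate ring. For $f,g_1,\dots,g_s\in A$, put
$$K=\{p\in V\mid g_1(p)\ge0,\dots,g_s(p)\ge 0\},\qquad Z=\{p\in K\mid f(p)=0\}.$$
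Write $Q$ for the quadratic module generated by the $g_i$, *i.e.,* the set of elements $\sigma_0+\sigma_1g_1+\dots+\sigma_sg_s$ with each $\sigma_i$ a sum of squares in $A$. Write $M\supseteq Q$ for the preordering they generate, in which products of the $g_i$ are allowed as well. The module $Q$ is archimedean if $\mathbb Z+Q=A$.

Suppose $f$ satisfies the boundary hessian conditions, recalled in Section 1, at every point of $Z$. Building on work of Scheiderer [11], Marshall [7] showed that if $R=\mathbb R$, $Q$ is archimedean and $f\ge0$ on $K$, then $f\in Q$. In [8, Theorem 1.4] he showed that $f\in M+(f^2)$ holds with none of these three assumptions. The latter theorem underlies the degree bounds and the result on gradient ideals in [8, Corollary 1.6 and Theorem 2.1].

The proof in [8] studies the ideal $J=(M+(f^2))\cap-(M+(f^2))$. It first shows that $\dim A/J\le0$, by ordering the residue fields of the minimal primes over $J$ and applying the transfer principle. It then represents $f$ to every order at each zero, and glues these representations in $A/J$. The two stages rest on [7, Lemma 1.2] and [7, Lemma 2.2], respectively.

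Our proof stops at order two. Completing squares modulo cubic terms gives an exact identity
$$f=\sigma+\sum_j(1+q_j)w_j^2,\qquad \sigma\in Q,\quad q_j=0\text{ on }Z,$$
in which the $q_j$ absorb all terms of higher order. The Positivstellensatz then puts each weight $1+q_j$ in $M+(f^2)$. The ideal $J$, its minimal primes, its dimension and the representations to higher order are not needed, and neither is any lemma of [7] or [8]. Since the weights multiply squares, the identity also handles archimedean quadratic modules over $\mathbb R$. This is done in Section 2, without the quadratic form theory and valuation theory used in [7].

The closest related arguments known to us concern archimedean modules. Burgdorf, Scheiderer and Schweighofer [2, Theorem 7.11] and Kriel and Schweighofer [5] work in the square of the ideal of the zeros, as we do, but use pure states. Huang [3] corrects Lagrange multipliers by squares and interpolates them at the minimizers, much as we do in constructing $\sigma$. He then builds a cutoff polynomial, writes the remainder as $v^THv$ with $H$ positive definite on all of $K$, and applies a matrix version of Putinar's theorem. This gives explicit degree bounds, which we do not pursue. Our weights are scalars and need to be positive only on $Z$, so the identity requires no estimates, compactness or sign condition on $f$. The use of a polynomial like $1+t+t^{2N}$ in our last step is taken from Nie [9, proof of Theorem 1.1].

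## 1 Presentations Modulo $f^2$

For $p\in V$, let $\mathfrak m_p\subseteq A$ be the ideal of functions vanishing at $p$. As in [8], $f$ satisfies BHC (the boundary hessian conditions) at $p\in Z$ if the following holds. The point $p$ is non-singular on $V$, and there are local parameters $t_1,\dots,t_d$ at $p$, of which the first $k$ are among $g_1,\dots,g_s$ (where $0\le k\le d$), such that $f$ has the expansion
$$f=a_1t_1+\dots+a_kt_k+f_2(t_1,\dots,t_d)+(\text{terms of degree}\ge3).$$
Here $a_1,\dots,a_k>0$, and $f_2$ is a quadratic form for which $f_2(0,\dots,0,t_{k+1},\dots,t_d)$ is positive definite. This is a condition on the image of $f$ in
$$A/\mathfrak m_p^3\cong R[t_1,\dots,t_d]/(t_1,\dots,t_d)^3 .$$

**Theorem 1.1** (Marshall [8, Theorem 1.4]) *Let $R$ be any real closed field and $V\subseteq R^n$ any irreducible algebraic set. If $f$ satisfies BHC at every point of $Z$, then $f\in M+(f^2)$.*

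We quote two textbook results of real algebraic geometry, both valid over any real closed field.

**(A)** *A discrete semialgebraic subset of $R^n$ is finite.* Indeed, every semialgebraic set is a finite union of sets homeomorphic to open cubes $(0,1)^e$, $e\ge0$ [1, Theorem 2.3.6].

**(B)** (Positivstellensatz [1, Corollary 4.4.3]) *If $q,h_1,\dots,h_m\in A$ and $q$ vanishes on $\{p\in V\mid h_1(p)\ge0,\dots,h_m(p)\ge0\}$, then $-q^{2N}$ lies in the preordering generated by $h_1,\dots,h_m$ for some integer $N\ge1$.*

**Lemma 1.2** *If $f$ satisfies BHC at $p\in Z$ and $u\in\mathfrak m_p^2$, then $f-\epsilon u\in Q+\mathfrak m_p^3$ for all sufficiently small $\epsilon>0$ in $R$.*

**Proof** We compute in $A/\mathfrak m_p^3$, where $u$ is a quadratic form in $t_1,\dots,t_d$. Collecting the terms divisible by one of $t_1,\dots,t_k$ gives
$$f-\epsilon u=\sum_{i=1}^k(a_i+\ell_i)t_i+\varphi(t_{k+1},\dots,t_d),$$
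where the $\ell_i$ are linear forms and $\varphi=(f_2-\epsilon u)(0,\dots,0,t_{k+1},\dots,t_d)$. The leading principal minors of $\varphi$ are positive for $\epsilon=0$, hence for small $\epsilon$. Then $\varphi$ is a sum of squares of linear forms. Also, since $\ell_i^2t_i=0$,
$$(a_i+\ell_i)t_i=\Big(\sqrt{a_i}+\frac{\ell_i}{2\sqrt{a_i}}\Big)^2t_i .$$
As $t_1,\dots,t_k$ are among the generators of $Q$, the class of $f-\epsilon u$ lies in the image of $Q$. ∎

**Proposition 1.3** *Suppose $f$ satisfies BHC at every point of a finite set $P\subseteq Z$. Let $I=\bigcap_{p\in P}\mathfrak m_p$, with $I=A$ if $P=\varnothing$. Then*
$$f=\sigma+\sum_{j=1}^r(1+q_j)w_j^2 \tag{1.1}$$
*for some $\sigma\in Q$ and $q_j,w_j\in I$ such that $w_1^2,\dots,w_r^2$ generate the ideal $I^2$.*

**Proof** If $y_1,\dots,y_m$ generate $I$, then the squares of the elements $y_i$ and $y_i+y_j$ generate $I^2$. Call these elements $w_1,\dots,w_r$. Apply Lemma 1.2 to $u=\sum_jw_j^2$, with one $\epsilon$ for all $p\in P$, and replace each $w_j$ by $\sqrt\epsilon\,w_j$. This gives $\sigma_p\in Q$ with
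$$f-\sum_jw_j^2\equiv\sigma_p \pmod{\mathfrak m_p^3},\qquad p\in P.$$
The ideals $\mathfrak m_p^3$ are pairwise comaximal. So we can choose $e_p\in A$ congruent to $1$ modulo $\mathfrak m_p^3$ and to $0$ modulo the others. Put $\sigma=\sum_pe_p^2\sigma_p\in Q$. Then
$$f-\sigma-\sum_jw_j^2\ \in\ \bigcap_{p\in P}\mathfrak m_p^3=\prod_{p\in P}\mathfrak m_p^3=I\cdot I^2=Iw_1^2+\dots+Iw_r^2,$$
which is (1.1). ∎

**Corollary 1.4** *If $f$ satisfies BHC at every point of $Z$, then $Z$ is finite.*

**Proof** Let $p\in Z$ and take $P=\{p\}$ in (1.1). At a point $p'\in Z$ close to $p$ we have $f(p')=0$, $\sigma(p')\ge0$ and $1+q_j(p')>0$ for all $j$. Hence all the $w_j$ vanish at $p'$. Their squares generate $\mathfrak m_p^2$, so $p'=p$. Thus $Z$ is discrete, and (A) applies. ∎

**Proof of Theorem 1.1** By Corollary 1.4 we may take $P=Z$ in (1.1). The set $M+(f^2)$ contains $\sigma$ and is closed under addition and under multiplication by squares. It therefore suffices to show that it contains $1+q$ whenever $q$ vanishes on $Z$.

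Applying (B) to $g_1,\dots,g_s,-f^2$ gives $-q^{2N}\in M+(f^2)$ for some $N\ge1$. The polynomial $1+t+t^{2N}$ is non-negative on $R$, because $1+t\ge0$ for $t\ge-1$ and $t+t^{2N}\ge0$ for $t\le-1$. Being univariate, it is a sum of squares in $R[t]$. Hence
$$1+q=(1+q+q^{2N})+(-q^{2N})\in M+(f^2).\qquad ∎$$

This completes the proof of the main theorem. The rest of the section comments on its ingredients.

**Note.** 1. Some form of the Positivstellensatz is inherent in Theorem 1.1, since the implication $K=\varnothing\Rightarrow-1\in M$ follows from it. To see this, suppose $K=\varnothing$ and apply the theorem on $V\times R$ to the new coordinate $z$. We get $z\equiv\sum_i\gamma_i(b_i+c_iz)^2 \pmod{z^2}$, with $b_i,c_i\in A$ and each $\gamma_i$ a product of generators. Thus $\sum\gamma_ib_i^2=0$ and $2\sum\gamma_ib_ic_i=1$. For $\lambda=-1-\sum\gamma_ic_i^2$ it follows that $\sum\gamma_i(c_i+\lambda b_i)^2=-1$.

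2. Fact (B) involves no hypothesis on $f$. The conditions BHC enter only through (1.1), and products of the $g_i$ enter only through (B). The following example illustrates this division.

**Example 1.5** In $R[x,y,z]$ put $v=z-x^2-y^2$, and take $f=z$, $g_1=x$, $g_2=y$, $g_3=(1+xy)v$. These are the data of [8, Example 1.5(i)], and $Z$ consists of the origin. With $q=v(1-v)^2$, expansion shows that
$$z=(1-v)^2g_3+(2-v)v^2+\tfrac14(2-q)(x+y)^2+\tfrac14(2+q)(x-y)^2 .$$
Since $v$ and $q$ vanish on $Z$, the three weights $2-v$, $2-q$, $2+q$ lie in $M+(z^2)$, and so does $z$. It is shown in [8] that $z\notin Q+(z^2)$. Consequently at least one of these weights lies outside $Q+(z^2)$.

## 2 Application to the Archimedean Case

Now let $R=\mathbb R$. In place of (B) we use the following theorem of Putinar [10]; see also Jacobi [4].

**(C)** *If the quadratic module generated by $h_1,\dots,h_m$ in $\mathbb R[V]$ is archimedean, then it contains every element that is strictly positive on $\{p\in V\mid h_1(p)\ge0,\dots,h_m(p)\ge0\}$.*

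**Theorem 2.1** (Marshall [7, Theorem 2.3], [8, Theorem 1.3]) *Suppose $R=\mathbb R$, $Q$ is archimedean, and $f$ satisfies BHC at every point of $Z$. Then $f\in Q+(f^2)$. If moreover $f\ge0$ on $K$, then $f\in Q$.*

**Proof** Take $P=Z$ in (1.1), as Corollary 1.4 allows. The quadratic module generated by $g_1,\dots,g_s,-f^2$ is archimedean, defines $Z$, and is contained in $Q+(f^2)$. By (C) it contains each $1+q_j$. Hence $f\in Q+(f^2)$.

Now suppose $f\ge0$ on $K$. We have $f+hf^2\in Q$ for some $h\in A$. Choose an integer $c\ge1$ with $c-h\in Q$ and $c-f\in Q$. Then $f+cf^2\in Q$, and $0\le f\le c$ on $K$. Define $\alpha\in\mathbb R[t]$ by
$$1=t\,\alpha(t)+(1+ct)(1-t/c)^{2c^2}. \tag{2.1}$$
Comparing linear terms gives $\alpha(0)=c>0$. For $0<t\le c$ the last term of (2.1) is at most $e^{ct}e^{-2ct}<1$, so $\alpha(t)>0$ there too. Thus $\alpha(f)>0$ on $K$, and $\alpha(f)\in Q$ by (C). Substituting $f$ in (2.1) and multiplying by $f$, we obtain
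$$f=\alpha(f)f^2+(1-f/c)^{2c^2}(f+cf^2)\in Q.\qquad ∎$$

**Remark 2.2.** The passage from $f\in Q+(f^2)$ to $f\in Q$ is due to Scheiderer [11]. Proving it by an identity such as (2.1) is the method of the Basic Lemma of Kuhlmann, Marshall and Schwartz [6]; compare [7] and [8, Lemma 3.1]. We have included the argument so that Theorem 2.1 depends only on (1.1), (A) and (C).
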